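\documentclass[prx,superscriptaddress]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hst}{h_{\mathrm{st}}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Problem}[Theorem]{Problem}
\newtheorem{Example}[Theorem]{Example}

\begin{document}

\title{Fewer Hidden Neurons than Parity Checks: How Much Non-Stabilizer Neurons Can Save in Exact Boltzmann Machine Representations of Stabilizer States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known general constructions of restricted Boltzmann machines (RBMs) for stabilizer states use hidden neurons that are themselves stabilizer states, such as parity checks. We ask how much can be saved by using other neurons, and we determine the optimal exponent for exact representations. The logical zero state of the $n$-qubit quantum Hamming code requires exactly $n-\log_2(n+1)$ stabilizer neurons, yet we construct an exact RBM for it with $n^{1/2+o(1)}$ hidden neurons. Conversely, if a qubit stabilizer state has an exact RBM with $m$ hidden neurons and arbitrary complex weights, then it has one with $O(m^2\log^6(m+2))$ stabilizer neurons, where diverging weights are allowed in both. For graph states, $3m+1$ suffice. In particular, the Hamming code state needs $n^{1/2-o(1)}$ hidden neurons, although its entanglement across every cut is at most logarithmic.
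\end{abstract}
\maketitle

\section{Introduction}

A wave function of $n$ qubits has $2^n$ amplitudes, so the classical study of many-body systems relies on compressed descriptions. For tensor networks, the size of the description is closely tied to entanglement. The restricted Boltzmann machine (RBM), introduced as a quantum ansatz by Carleo and Troyer~\cite{CT}, is a description of a different kind. Its size is the number of hidden neurons, and much less is known about what controls that number.

Stabilizer states are the main family for which exact RBMs are available. Constructions were found for the toric code and the cluster state~\cite{DengTop}, for graph states~\cite{GD}, and for surface codes~\cite{Jia}. Zhang, Jia, Wu and Guo~\cite{ZJWG} gave an algorithm for an arbitrary stabilizer group; see also Ref.~\cite{LGD}. It spends one hidden neuron on each Z-type generator and one on each quadratic term of the phase. Pei and Clark~\cite{PC} lowered the total to at most $n-1$ by admitting diverging weights. Zheng \emph{et al.}~\cite{Zheng} studied optimal RBMs for translation-invariant codes in one dimension. The only general lower bound known to us in this setting comes from entanglement: $m$ hidden neurons give Schmidt rank at most $2^m$.

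The constructions of Refs.~\cite{ZJWG,PC} have a feature in common. Up to visible biases, the factor contributed by each hidden neuron is itself a stabilizer state. It is natural to expect that this loses nothing. For a code whose Z-type stabilizers all have weight at least three, it is hard to see how a binary neuron could do better than to enforce one parity check. There is, however, a precedent for non-Clifford phases being useful in a problem about stabilizer states, namely the failure of the LU--LC conjecture~\cite{JCWY}.

In this work we show that non-stabilizer neurons can reduce the number of hidden neurons to nearly its square root, and that up to logarithmic factors they never reduce it further. The saving occurs for a standard family, the logical zero states of the quantum Hamming codes~\cite{Steane}. For these states the earlier results place the number of hidden neurons between about $\log_2 n$ and about $n$. We show that it is $n^{1/2+o(1)}$. All results concern exact representations, and the lower bound makes no assumption on the size or the precision of the weights.

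Several ideas are borrowed. The construction was suggested by the known fact that Hadamard matrices of order $4^t$ can have sign-rank at most $3^t$ (see Ref.~\cite{AMY}). It uses Behrend's sphere~\cite{Behrend} in the manner of Ruzsa--Szemer\'edi graphs (see Ref.~\cite{AMS}). The lower bound rests on a zero-sum theorem that can be viewed as an analogue, for finite Abelian groups, of Forster's sign-rank bound~\cite{Forster}. We prove it by combining Gaussian measures on lattices~\cite{Ban,RSD}, an inequality of Talagrand's type~\cite{Tal}, and the absorption method~\cite{RRS}.

Section~\ref{sec:pre} fixes the notation and states the problem and the results. Section~\ref{sec:std} counts stabilizer neurons. Section~\ref{sec:upper} gives the construction, and Section~\ref{sec:lower} proves the lower bound. The last section lists some open directions.

\section{Preliminary Notions}
\label{sec:pre}

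We identify a state with its unnormalized wave function $\psi:\{0,1\}^n\to\mathbb{C}$. An RBM with $m$ hidden neurons and complex parameters has the wave function
\begin{equation}\label{eq:finite}
\psi(\bv)=\exp\Big(\sum_i a_iv_i\Big)\prod_{j=1}^m\Big(1+\exp\big(b_j+\sum_iW_{ij}v_i\big)\Big).
\end{equation}
As in Ref.~\cite{PC}, we also admit diverging weights, in the following precise sense. A \emph{product function} is a function $f(\bv)=\prod_if_i(v_i)$, where the local factors $f_i:\{0,1\}\to\mathbb{C}$ may take the value zero. An \emph{RBM representation} of $\psi$ is an identity
\begin{equation}\label{eq:rbm}
\psi=f_0\prod_{j=1}^m(f_j+f_j')
\end{equation}
with product functions $f_0,f_j,f_j'$. We call the factors $f_j+f_j'$ the \emph{neurons}. Up to normalization, Eq.~\eqref{eq:finite} is the case in which no local factor takes the value zero.

For a bipartition of the qubits, the \emph{Schmidt rank} of a function is its rank as a matrix indexed by the two parts. Expanding Eq.~\eqref{eq:rbm} writes $\psi$ as a sum of $2^m$ product functions, so all its Schmidt ranks are at most $2^m$.

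\begin{Definition}
A \emph{stabilizer neuron} is a neuron that equals the wave function of a stabilizer state times a nowhere vanishing product function. We write $h(\psi)$ for the least $m$ in Eq.~\eqref{eq:rbm}, and $\hst(\psi)$ for the least $m$ when all neurons must be stabilizer neurons.
\end{Definition}

Clearly $h\le\hst$. Our question is the following.

\begin{Problem}
For a stabilizer state $\psi$, how much smaller than $\hst(\psi)$ can $h(\psi)$ be?
\end{Problem}

For $k\ge3$ let $n=2^k-1$, and label the qubits by the nonzero vectors $w\in\F^k$. The \emph{simplex code} consists of the $2^k$ strings $\bv$ for which $w\mapsto v(w)$ is linear. Let $\psi_k$ be its indicator function. This is the logical zero state of the $[[n,n-2k,3]]$ quantum Hamming code, and $k=3$ gives the Steane code.

\begin{Theorem}\label{thm:simplex}
We have $\hst(\psi_k)=n-k$, whereas
\begin{equation*}
\Omega\big(\sqrt n/\log^3n\big)\le h(\psi_k)\le\sqrt n\;2^{O(\sqrt{\log n})}.
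\end{equation*}
The upper bound holds for an RBM of the form~\eqref{eq:finite} with zero biases and purely imaginary weights.
\end{Theorem}

\begin{Theorem}\label{thm:general}
Every qubit stabilizer state $\psi$, with $h=h(\psi)$, satisfies
\begin{equation*}
\hst(\psi)=O\big(h^2\log^6(h+2)\big),
\end{equation*}
with an absolute implied constant. If $\psi$ is a graph state, then $\hst(\psi)\le3h+1$.
\end{Theorem}

By Theorem~\ref{thm:simplex}, the exponent $2$ in Theorem~\ref{thm:general} cannot be lowered. We begin with the count of stabilizer neurons.

\section{Standard Form and Stabilizer Neurons}
\label{sec:std}

Gaussian elimination splits the qubits of a stabilizer state into free qubits $I$ and dependent qubits $J$, such that~\cite{DDM,ZJWG}
\begin{equation}\label{eq:std}
\psi(\bv)=\phi(\bv_I)\prod_{j\in J}\big[v_j=\ell_j(\bv_I)+\epsilon_j\big],\qquad
\phi(\bv_I)=(-1)^{\sum_{a<b}A_{ab}v_av_b}\prod_{a\in I}\omega_a^{v_a}.
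\end{equation}
Here $[\,\cdot\,]$ is the indicator of an equation over $\F$, the $\ell_j$ are linear forms, $\epsilon_j\in\F$, $A$ is a symmetric binary matrix, and $\omega_a^4=1$. Let $\nu$ be the number of \emph{distinct} forms among the $\ell_j$. For a graph state $\nu=0$, and for $\psi_k$ we have $\nu=n-k$.

\begin{Lemma}\label{lem:stabupper}
Every stabilizer state satisfies $\hst(\psi)\le2\nu+3h(\psi)+1$.
\end{Lemma}

\begin{proof}
Group the dependent qubits by their form $\ell_j$. In each group, fix the value of one qubit $j$ with the parity neuron $1+(-1)^{v_j+\ell_j(\bv_I)+\epsilon_j}$. As a second neuron, take the indicator that the bits $v_{j'}+\epsilon_{j'}$ in the group are all $0$ or all $1$. These $2\nu$ stabilizer neurons produce the support of $\psi$.

It remains to produce $\phi$. Since $\phi=\sum_{\bv_J}\psi$, it is a sum of $2^h$ product functions, where $h=h(\psi)$. Take disjoint sets $R,R'\subseteq I$ and set all other variables to zero. The Schmidt rank of $\phi$ between $R$ and $R'$ is then $2^{\operatorname{rank}A[R,R']}$, with the rank taken over $\F$. Hence $\operatorname{rank}A[R,R']\le h$.

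Choose disjoint $R,R'$ of the largest size $r\le h$ for which $A[R,R']$ is invertible, and let $I'=I\setminus(R\cup R')$. For distinct $a,b\in I'$ the matrix $A[R\cup\{a\},R'\cup\{b\}]$ is singular. So off the diagonal, $A[I',I']$ agrees with
\begin{equation*}
A'=A[I',R']\,A[R,R']^{-1}A[R,I'].
\end{equation*}
In particular $A'$ is symmetric, and its rank is at most $r$. By Lempel's theorem~\cite{Lempel}, a symmetric binary matrix of rank at most $r$ is a sum of at most $r+1$ matrices $ww^T$. For each such $w$ we use the stabilizer neuron
\begin{equation*}
1+\ii(-1)^{\sum_aw_av_a}=(1+\ii)(-\ii)^{\sum_aw_av_a}(-1)^{\sum_{a<b}w_aw_bv_av_b}.
\end{equation*}
This produces the quadratic terms inside $I'$. Assign every other term $v_av_b$ to an endpoint $a\in R\cup R'$. The terms assigned to $a$ are produced by one stabilizer neuron $(1-v_a)+v_a(-1)^{\sum_bv_b}$, as in Ref.~\cite{PC}. We have used at most $3r+1$ neurons for $\phi$, and what is left is a product function.
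\end{proof}

\begin{Lemma}\label{lem:stablower}
Let $\psi$ be the indicator of a linear code $\mathcal{C}\subseteq\F^n$ on which the coordinate functions are nonzero and pairwise distinct. Then $\hst(\psi)=n-\dim\mathcal{C}$.
\end{Lemma}

\begin{proof}
One neuron per parity check gives the upper bound. Conversely, consider a representation by stabilizer neurons. Every coordinate takes both values on $\mathcal{C}$, so $f_0$ vanishes nowhere. The support of each neuron is an affine subspace $V\supseteq\mathcal{C}$, hence a linear one, and these supports intersect in $\mathcal{C}$. It suffices to show that each $V$ has codimension at most one.

Write $V$ as the graph of a linear map from some coordinates to the others. The components of this map are nonzero and distinct, because they are so on $\mathcal{C}$. If there were at least two components, the map would take at least four values. The neuron would then have Schmidt rank at least four between the two sets of coordinates. This is impossible for a sum of two product functions.
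\end{proof}

In particular $\hst(\psi_k)=n-k$. Thus the algorithm of Ref.~\cite{ZJWG} is exactly optimal for $\psi_k$ among all RBMs made of stabilizer neurons.

\section{RBM Representation for the Simplex Code}
\label{sec:upper}

We now replace parity checks by congruences with a larger modulus. For any integer $\Lambda$,
\begin{equation}\label{eq:cong}
\prod_{a=0}^{t-1}\big(1+e^{\ii\pi\Lambda/2^a}\big)=
\begin{cases}2^t,&\Lambda\equiv0\pmod{2^t},\\0,&\text{otherwise.}\end{cases}
\end{equation}
Indeed, factor $a$ vanishes when $\Lambda$ is an odd multiple of $2^a$. So $t$ hidden neurons enforce one linear congruence modulo $2^t$, and they leave the surviving amplitudes equal. We will arrange that one such congruence checks a block of $2^t$ qubits.

Let $t=\lceil k/2\rceil$ and $t'=\lfloor k/2\rfloor$. Write the qubit labels as $(u,\beta)\in\F^t\times\F^{t'}$, and let $v(0,0)$ denote the constant $0$. The codewords are the strings $v(u,\beta)=x\cdot u+x'\cdot\beta$. We call the bits with a given $\beta$ a \emph{block}. Its Fourier coefficients are
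\begin{equation*}
F_\beta(\xi)=2^{-t}\sum_u(-1)^{v(u,\beta)+\xi\cdot u}
=\delta_{\xi,0}-2^{1-t}\sum_u(-1)^{\xi\cdot u}v(u,\beta),\qquad\xi\in\F^t.
\end{equation*}
They lie in $[-1,1]$. Moreover, $F_\beta(x)=\pm1$ holds exactly when the block equals $x\cdot u$ plus a constant, and then its other coefficients vanish. Once $x$ is known, one number therefore certifies a whole block. The difficulty is that the weights cannot depend on $x$. We overcome it by adding up coefficients that belong to different blocks and different values of $x$.

Choose an injection $\br:\F^t\to\Z^D$ whose image lies on a sphere, with center $\mathbf{o}\in\mathbb{R}^D$. Regard $\F^{t'}$ as a subspace of $\F^t$, and let $\mathcal{Y}$ be the set of all sums $\br(\xi)+\br(\beta)$. For $y\in\mathcal{Y}$ define the integer linear form
\begin{equation}\label{eq:form}
\Lambda_y(\bv)=\sum_{\br(\xi)+\br(\beta)=y}\ \sum_u(-1)^{\xi\cdot u}\big(v(u,0)-v(u,\beta)\big)
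=2^{t-1}\sum_{\br(\xi)+\br(\beta)=y}\big(F_\beta(\xi)-F_0(\xi)\big).
\end{equation}

\begin{Lemma}\label{lem:decode}
A string $\bv$ belongs to the simplex code if and only if
\begin{enumerate}
\item[(i)] the maps $u\mapsto v(u,0)$ and $\beta\mapsto v(0,\beta)$ are linear, and
\item[(ii)] $\Lambda_y(\bv)\equiv0\pmod{2^t}$ for every $y\in\mathcal{Y}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
A codeword satisfies (i). It also has $F_\beta(\xi)=\pm\delta_{\xi,x}$ for all $\beta$. So every term of the last sum in Eq.~\eqref{eq:form} is even, which gives (ii).

Conversely, assume (i) and (ii). Then $v(u,0)=x\cdot u$ for some $x$, and $F_0(\xi)=\delta_{\xi,x}$. Call a block $\beta$ \emph{good} if $F_\beta(x)=\pm1$. Put $\mathbf{d}=\br(x)-\mathbf{o}$. Since the points lie on a sphere,
\begin{equation}\label{eq:sphere}
\langle\mathbf{d},\br(x)-\br(\xi)\rangle=\tfrac12\|\br(x)-\br(\xi)\|^2>0\qquad(\xi\ne x).
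\end{equation}
Suppose that some block is not good. Among such blocks choose $\beta$ with $\langle\mathbf{d},\br(\beta)\rangle$ largest, and put $y=\br(x)+\br(\beta)$. Any other pair $(\xi,\beta')$ with sum $y$ has $\xi\ne x$ and $\br(\beta')=\br(\beta)+\br(x)-\br(\xi)$. By Eq.~\eqref{eq:sphere} and the choice of $\beta$, the block $\beta'$ is good. Hence $F_{\beta'}(\xi)=F_0(\xi)=0$.

Condition (ii) for this $y$ now says that $F_\beta(x)-1$ is an even integer. Since $|F_\beta(x)|\le1$, the block $\beta$ is good, a contradiction. So all blocks are good, that is, $v(u,\beta)=x\cdot u+v(0,\beta)$. By (i), $\bv$ is a codeword.
\end{proof}

Condition (i) consists of $2^t+2^{t'}-k-2$ parity checks. Together with Eq.~\eqref{eq:cong}, this gives Algorithm~\ref{alg}. Its output is a constant multiple of $\psi_k$, and the number of hidden neurons is
\begin{equation}\label{eq:count}
m=t\,|\mathcal{Y}|+2^t+2^{t'}-k-2.
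\end{equation}

\begin{algorithm}[ht]
\caption{An RBM for the simplex code state $\psi_k$}
\label{alg}
\begin{algorithmic}[1]
\Require An integer $k\ge3$ and an injection $\br$ of $\F^t$ into the integer points of a sphere.
\Ensure A list of neurons whose product is proportional to $\psi_k$.
\ForAll{labels $w=(u,0)$ or $w=(0,\beta)$ of Hamming weight at least two}
\State Add the neuron $1+\exp\big(\ii\pi(v(w)+\sum_{a:w_a=1}v(e_a))\big)$, where $e_a$ is the $a$-th unit vector.
\EndFor
\ForAll{$y\in\mathcal{Y}$ and $a\in\{0,\dots,t-1\}$}
\State Add the neuron $1+\exp\big(\ii\pi\Lambda_y(\bv)/2^a\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

To make $\mathcal{Y}$ small we follow Behrend~\cite{Behrend}. Let $D=\lceil\sqrt t\rceil+2$ and $K=\lceil(D2^t)^{1/(D-2)}\rceil$. The squared norm takes at most $DK^2$ values on $\{0,\dots,K-1\}^D$. So some sphere contains at least $K^{D-2}/D\ge2^t$ points of this box. Taking the image of $\br$ among them gives
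\begin{equation*}
|\mathcal{Y}|\le(2K)^D\le4^D(D2^t)^{D/(D-2)}=2^{t+O(\sqrt t)}.
\end{equation*}
Since $2^t=O(\sqrt n)$, Eq.~\eqref{eq:count} proves the upper bound in Theorem~\ref{thm:simplex}.

\begin{Example}[The cube as a sphere]
For $k=2t$, the simplest choice of $\br$ is the inclusion $\{0,1\}^t\subset\Z^t$, which has $|\mathcal{Y}|=3^t$. For $k=14$ it gives $15\,549$ hidden neurons, while $16\,369$ stabilizer neurons are necessary. For $k=20$ the two numbers are $592\,516$ and $1\,048\,555$.
\end{Example}

\begin{Example}[GHZ state]
For $n=2^t$, Eq.~\eqref{eq:cong} with $\Lambda=\sum_iv_i$ represents the GHZ state with $\log_2n$ neurons in place of $n-1$ parity checks. This is consistent with Theorem~\ref{thm:general}, because the GHZ state is a single stabilizer neuron with diverging weights. It is the reason for admitting such weights in the definition of $\hst$.
\end{Example}

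\section{Lower Bound for an Arbitrary Stabilizer State}
\label{sec:lower}

In view of Lemma~\ref{lem:stabupper}, we must bound $\nu$ in terms of $h$. Start from a string in the support of $\psi$ and flip a nonempty set of dependent qubits. The amplitude becomes zero, so some neuron must detect the change. We will show that when $\nu$ is large, some set of flips escapes every neuron.

A flip of qubit $i$ changes the input of neuron $j$ by $\sigma_iW_{ij}$, where $\sigma_i=(-1)^{v_i}$. For a uniformly random string in the support, the signs $\sigma_i$ of qubits with distinct forms $\ell_i$ are pairwise orthogonal. This leads to the following statement.

\begin{Proposition}\label{prop:zerosum}
There is an absolute constant $C$ with the following property. Let $N\ge2$ and $s\ge\log_2N$ be integers, let $G$ be an Abelian group of order at most $2^s$, and let $g_1,\dots,g_N\in G$. Let $\sigma\in\{\pm1\}^N$ be random, with $\E\,\sigma_i\sigma_j=0$ for $i\ne j$. If $N\ge Cs^2(\log_2N)^2$, then with probability at least $1/2$ there is a nonempty set $T$ with $\sum_{i\in T}\sigma_ig_i=0$.
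\end{Proposition}

The proof has three steps. We first find a combination of the $\sigma_ig_i$ with small positive coefficients that is nearly zero. We then reduce the coefficients to $0$ and $1$ by moving the combination to fresh indices. Finally, we cancel the remaining error with sets of indices prepared in advance.

In the three lemmas we keep the notation of the proposition and put $\lambda=\lceil\log_2N\rceil$. By enlarging $C$ we may assume that $N$ is large. We write $[N]=\{1,\dots,N\}$, and $U_p$ denotes the random subset of $U$ that contains each element independently with probability $p$.

\begin{Lemma}\label{lem:gauss}
Fix $P\subseteq[N]$. With probability at least $9/10$ over $\sigma$, there are integers $1\le\mu_i\le2\lambda+1$ such that $\sum_{i\in P}\mu_i\sigma_ig_i$ is a sum of at most $802\lambda s$ terms $\pm g_i$ with $i\in P$, repetitions allowed.
\end{Lemma}

\begin{proof}
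The lattice $\Gamma=\{x\in\Z^P:\sum_ix_ig_i=0\}$ has index at most $2^s$. Its dual $\Gamma^*$ is therefore a union of at most $2^s$ cosets of $\Z^P$. Let $\rho(x)=e^{-\pi\|x\|^2/\lambda}$, extended to discrete sets by summation. Poisson summation gives
\begin{equation*}
\Phi(y):=\frac{\rho(\Gamma-y)}{\rho(\Gamma)}=\E_\alpha\cos\big(2\pi\langle\alpha,y\rangle\big)\in(0,1],
\end{equation*}
where $\alpha\in\Gamma^*$ has probability proportional to $e^{-\pi\lambda\|\alpha\|^2}$. The same formula shows, for any lattice and any width, that a coset has at most the Gaussian mass of the lattice itself. The normalizing constant of the law of $\alpha$ is at least one, so Jensen's inequality gives
\begin{equation*}
e^{\pi\lambda\E\|\alpha\|^2/2}\le\sum_{\alpha\in\Gamma^*}e^{-\pi\lambda\|\alpha\|^2/2}
\le2^s\Big(\sum_{j\in\Z}e^{-\pi\lambda j^2/2}\Big)^N\le2^{s+1}.
\end{equation*}
The last step uses $e^{-\pi\lambda/2}\le N^{-2}$. Thus $\E\|\alpha\|^2\le s/\lambda$.

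Regev and Stephens-Davidowitz~\cite{RSD} proved that $\Phi(y)^2\Phi(y')^2\le\Phi(y+y')\Phi(y-y')$ for every lattice and all real vectors $y,y'$. In particular $\Phi(2y)\ge\Phi(y)^4$. Iterating,
\begin{equation*}
-\ln\Phi(y)\le\lim_{j\to\infty}\big(-4^j\ln\Phi(2^{-j}y)\big)=2\pi^2\,\E_\alpha\langle\alpha,y\rangle^2.
\end{equation*}
Take $y=(\lambda+1)(\sigma_i)_{i\in P}$. By the orthogonality of the signs, the mean of the right side over $\sigma$ is $2\pi^2(\lambda+1)^2\E\|\alpha\|^2\le80\lambda s$. So $-\ln\Phi(y)\le800\lambda s$ with probability at least $9/10$. Fix such a $\sigma$.

Draw $x\in\Gamma$ with probability proportional to $\rho(x-y)$. Completing the square, for every real vector $\tau$,
\begin{equation*}
\E\,e^{\langle\tau,x-y\rangle}=e^{\lambda\|\tau\|^2/(4\pi)}\,\frac{\Phi\big(y+\lambda\tau/(2\pi)\big)}{\Phi(y)}\le\frac{e^{\lambda\|\tau\|^2/(4\pi)}}{\Phi(y)}.
\end{equation*}
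Consider the excess
\begin{equation*}
\Delta(x)=\sum_i\max(|x_i-y_i|-\lambda,0)=\max_{\tau\in\{0,\pm1\}^P}\big(\langle\tau,x-y\rangle-\lambda\|\tau\|^2\big).
\end{equation*}
Summing over $\tau$, and using $e^{-\lambda(1-1/(4\pi))}\le1/N$, we get $\E\,e^{\Delta(x)}\le(1+2/N)^N/\Phi(y)$. Hence some $x\in\Gamma$ has $\Delta(x)\le800\lambda s+2$. Let $\mu_i\sigma_i$ be the point of $[y_i-\lambda,y_i+\lambda]$ nearest to $x_i$. Then $1\le\mu_i\le2\lambda+1$, and $\sum_i\mu_i\sigma_ig_i=\sum_i(\mu_i\sigma_i-x_i)g_i$ is a sum of $\Delta(x)$ terms $\pm g_i$.
\end{proof}

The second lemma is a version of Talagrand's inequality for the two-point space~\cite{Tal}. We include the short proof.

\begin{Lemma}\label{lem:transfer}
Let $\mathcal{A}$ be a nonempty family of subsets of a finite set $U$, closed under taking supersets. Let $d(W)=\min_{Y\in\mathcal{A}}|Y\setminus W|$. For $0<p\le1/2$,
\begin{equation*}
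\Pr(U_p\in\mathcal{A})\;\E\,2^{d(U_{2p})}\le1.
\end{equation*}
\end{Lemma}

\begin{proof}
We use induction on $|U|$, the empty case being trivial. Fix $i\in U$. Let $\mathcal{A}_0\subseteq\mathcal{A}_1$ consist of the sets $Y\subseteq U\setminus\{i\}$ with $Y\in\mathcal{A}$ and with $Y\cup\{i\}\in\mathcal{A}$, respectively. Let $d_0,d_1$ be their distance functions, with $d_0=\infty$ if $\mathcal{A}_0$ is empty. Let $\tau\in[0,1]$ be the ratio of their probabilities at rate $p$.

If $i\in W$, then $d(W)=d_1(W\setminus\{i\})$. Otherwise $d(W)\le\min(d_0(W),d_1(W)+1)$. By induction, the left side of the claim is at most
\begin{equation*}
\big(p+(1-p)\tau\big)\big(2p+(1-2p)\min(2,1/\tau)\big).
\end{equation*}
This expression increases on $\tau\le1/2$. For $\tau=1-\delta\ge1/2$ it equals $(1+p\delta/\tau)(1-2p\delta)\le1$.
\end{proof}

For the third lemma, let $b_1,\dots,b_N$ be independent uniform bits, and put $X_Q=\sum_{j\in Q}b_jg_j$. Say that $Q$ \emph{absorbs} $i$ if both $X_Q+g_i$ and $X_Q-g_i$ are subset sums of $(g_j)_{j\in Q}$.

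\begin{Lemma}\label{lem:absorb}
Let $L$ be a positive even integer, $0<q\le1/L$, and $N\ge64s/q$. There is a set $U\subseteq[N]$ with $|U|\ge N/2$ and the following property. Put each element of $U$, independently of the others and of the bits, into at most one of the pools $Q_1,\dots,Q_L$, choosing each pool with probability $q$. Then, with probability at least $1-N2^{-L}$, every $i\in U$ is absorbed by at least $L/2$ pools.
\end{Lemma}

\begin{proof}
For a fixed set $Q$, let $H(Q)\in[0,s]$ be the entropy of $X_Q$ in bits. Define
\begin{equation*}
\varphi_i(Q)=H(Q\cup\{i\})-H(Q\setminus\{i\}).
\end{equation*}
This is the mutual information between $b_i$ and $b_ig_i+X_{Q\setminus\{i\}}$. It is nonnegative, and it is nonincreasing in $Q$ by data processing.

Let $\delta_\pm$ be the probability that $X_{Q\setminus\{i\}}\pm g_i$ is not a subset sum over $Q\setminus\{i\}$. If $b_i=1$ and the event with the plus sign occurs, then $b_ig_i+X_{Q\setminus\{i\}}$ determines $b_i$. The same holds if $b_i=0$ and the event with the minus sign occurs. Hence $\varphi_i(Q)\ge(\delta_++\delta_-)/2$. So $Q\setminus\{i\}$ fails to absorb $i$ with probability at most $2\varphi_i(Q)$.

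Start with $U=[N]$. While some $i\in U$ has $\E\,\varphi_i(U_q)>1/32$, delete it. Each deletion lowers $\E\,H(U_q)$ by $q\,\E\,\varphi_i(U_q)>q/32$. There are therefore at most $32s/q\le N/2$ deletions. We use the final set $U$.

Fix $i\in U$, and call pool $l$ \emph{bad} if $Q_l\setminus\{i\}$ fails to absorb $i$. Given the pools, these events are independent, because the pools are disjoint. The indicators of the events $j\in Q_l$ are negatively associated, as in any balls-and-bins experiment~\cite{DR}. Consequently, for nonnegative nonincreasing functions of distinct pools, the mean of the product is at most the product of the means. So any given $L/2$ pools are all bad with probability at most
\begin{equation*}
\E\prod_l2\varphi_i(Q_l)\le(1/16)^{L/2}=4^{-L}.
\end{equation*}
By a union bound, with probability at least $1-N2^{-L}$ every $i$ has at most $L/2-1$ bad pools. At most one pool contains $i$, and the claim follows.
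\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zerosum}]
Set
\begin{equation*}
M=2\lambda+1,\qquad p=\frac1{2M+1},\qquad L=2(802\lambda s+6Ms),\qquad q=\frac pL.
\end{equation*}
Then $64s/q=O(\lambda^2s^2)$, which is at most $N$ when $C$ is large. Take $U$ from Lemma~\ref{lem:absorb}. Put each element of $U$ independently into one of the pools $Q_1,\dots,Q_L$, with probability $q$ each, or into one of the further sets $W_1,\dots,W_M$, with probability $2p$ each. These choices, the bits $b_i$, and $\sigma$ are independent. The union $P$ of the pools is distributed as $U_p$, and each $W_a$ as $U_{2p}$.

Write $S(T)=\sum_{i\in T}\sigma_ig_i$ and $T_l=\{i\in Q_l:(-1)^{b_i}\ne\sigma_i\}$. By a \emph{term} we mean an element $\pm g_i$ with $i\in U$. Consider four events.
\begin{enumerate}
\item[(a)] The conclusion of Lemma~\ref{lem:gauss} holds for $P$.
\item[(b)] Every $i\in U$ is absorbed by at least $L/2$ pools.
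\item[(c)] Every $T_l$ is nonempty.
\item[(d)] For every $Y\subseteq P$ and every $a$, there is $Y'\subseteq W_a$ such that $S(Y)-S(Y')$ is a sum of at most $6s$ terms.
\end{enumerate}
The first three fail with probability at most $1/10$, $N2^{-L}$ and $Le^{-qN/4}\le Ne^{-16s}$, respectively.

For (d), fix $\sigma$, $a$ and $g\in G$. Let $\mathcal{A}$ be the family of subsets of $U$ that contain a set $Y$ with $S(Y)=g$, and suppose it is nonempty. If $d(W_a)\le6s$, then intersecting a suitable such $Y$ with $W_a$ gives the required $Y'$ for the value $g$. Lemma~\ref{lem:transfer} and Markov's inequality give
\begin{equation*}
\Pr(P\in\mathcal{A})\,\Pr\big(d(W_a)>6s\big)\le2^{-6s}.
\end{equation*}
One of these two events thus has probability at most $2^{-3s}$, and so does their intersection. Summing over $g$ and $a$, event (d) fails with probability at most $M2^{-2s}$.

Since $s\ge\log_2N$ and $N$ is large, all four events hold with probability at least $1/2$. Assume that they hold, and let $T_0=\bigcup_lT_l$. Subtract $1$ from the coefficient $\mu_i$ of Lemma~\ref{lem:gauss} for each $i\in T_0$. The resulting coefficients lie between $0$ and $M$. So there are $Y_1,\dots,Y_M\subseteq P$ with $\sum_{i\in P}\mu_i\sigma_ig_i=S(T_0)+\sum_aS(Y_a)$. By (a) and (d), there are $Y_a'\subseteq W_a$ with
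\begin{equation}\label{eq:almost}
\sum_{l=1}^LS(T_l)+\sum_{a=1}^MS(Y_a')+(\text{a sum of at most $L/2$ terms})=0.
\end{equation}

By (b), we can greedily assign to each term $\pm g_i$ in Eq.~\eqref{eq:almost} its own pool $Q_l$ that absorbs $i$. With $c_j=(1-\sigma_j)/2$ we have $S(T_l)=\sum_{j\in Q_l}(b_j-c_j)g_j$. Choose bits $b_j'$ with $\sum_{j\in Q_l}b'_jg_j=X_{Q_l}\pm g_i$, and replace $T_l$ by $\{j\in Q_l:b_j'\ne c_j\}$. This adds exactly the term $\pm g_i$ to $S(T_l)$.

After these replacements, the sets $T_l$ and $Y_a'$ are pairwise disjoint, and their union $T$ has $S(T)=0$. Some pool was not modified, so $T$ is nonempty by (c).
\end{proof}

To apply the proposition, we need to pass from arbitrary complex weights to a finite group.

\begin{Proposition}\label{prop:nu}
If a stabilizer state has an RBM representation with $m\ge1$ neurons, then $\nu=O(m^2\log^6(m+2))$.
\end{Proposition}

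\begin{proof}
Choose $\nu$ dependent qubits with distinct forms $\ell_i$. Let $\bc$ be uniform on the support of $\psi$, and let $\sigma_i=(-1)^{c_i}$. On the chosen qubits, $\E\,\sigma_i\sigma_j=0$ for $i\ne j$. Any $K$ of these signs take prescribed values $\varepsilon_i$ with probability at most $1/K$, because $\E(\sum_i\varepsilon_i\sigma_i)^2=K$.

\emph{Removing diverging weights.} Let $K=10(2m+1)$. For each of the $2m+1$ product functions in Eq.~\eqref{eq:rbm}, consider the chosen qubits at which its local factor takes the value zero. Discard all of them if there are at most $K$, and otherwise discard $K$ of them. In the second case, one of the discarded local factors vanishes at $\bc$ with probability at least $1-1/K$.

Label the remaining chosen qubits $1,\dots,N$, so that $\nu\le N+10(2m+1)^2$. We may assume $N\ge2$. For $T\subseteq[N]$, let $\bc^T$ be $\bc$ with the bits in $T$ flipped. Call $\bc$ \emph{regular} if each product function vanishes either at all the strings $\bc^T$ or at none. We have shown that $\bc$ is regular with probability at least $9/10$.

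Let $f_{ji}$ and $f'_{ji}$ be the local factors of $f_j$ and $f_j'$. Define
\begin{equation*}
z_{ji}=\frac{f'_{ji}(1)f_{ji}(0)}{f'_{ji}(0)f_{ji}(1)},\qquad
\gamma_j(\bc)=-\frac{f_j(\bc)}{f_j'(\bc)}.
\end{equation*}
If a value in the first ratio is zero, put $z_{ji}=1$ instead. If a value in the second is zero, put $\gamma_j(\bc)=-1$. Since $\psi(\bc)\ne0$, we always have $\gamma_j(\bc)\ne1$.

Let $\bc$ be regular. Then $f_0$ is nonzero at every $\bc^T$, and so is at least one summand of each neuron. Neuron $j$ can therefore vanish at $\bc^T$ only if neither summand vanishes on these strings and
\begin{equation}\label{eq:detect}
\prod_{i\in T}z_{ji}^{\sigma_i}=\gamma_j(\bc).
\end{equation}

\emph{Passing to a finite group.} Let $\mathcal{G}$ be the multiplicative group generated by the finitely many numbers $z_{ji}$ and $\gamma_j(\bc)$, with the discrete topology. Let $\eta$ be a Haar-random unitary character of $\mathcal{G}$. For $\gamma\ne1$ we have $\E\,\eta(\gamma)=0$, and hence $\Pr(\operatorname{Re}\eta(\gamma)\le1/2)\ge1/3$.

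Take $\kappa=\lceil\log_{3/2}(10m)\rceil$ independent characters $\eta_1,\dots,\eta_\kappa$. Call $\bc$ \emph{separated} if for every $j$ there is an $a$ with $\operatorname{Re}\eta_a(\gamma_j(\bc))\le1/2$. Each $\bc$ fails to be separated with probability at most $m(2/3)^\kappa\le1/10$. So we can fix the characters in such a way that at least $9/10$ of the strings $\bc$ are separated.

Round each $\eta_a(z_{ji})$ to a nearest root of unity $\exp(2\pi\ii\,g_{ija}/(4N))$. This defines elements $g_i=(g_{ija})_{j,a}$ of the group $G=(\Z/4N\Z)^{m\kappa}$, which do not depend on $\bc$. Put $s=m\kappa\lceil\log_2(4N)\rceil$.

Suppose that $N\ge Cs^2(\log_2N)^2$. By Proposition~\ref{prop:zerosum}, there are a regular separated string $\bc$ and a nonempty set $T$ with $\sum_{i\in T}\sigma_ig_i=0$. Each rounding changes an argument by at most $\pi/(4N)$. Thus, for all $j$ and $a$,
\begin{equation*}
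\operatorname{Re}\,\eta_a\Big(\prod_{i\in T}z_{ji}^{\sigma_i}\Big)\ge\cos\frac\pi4>\frac12.
\end{equation*}
Since $\bc$ is separated, Eq.~\eqref{eq:detect} fails for every $j$, and so $\psi(\bc^T)\ne0$. But $\bc^T$ differs from $\bc$ and has the same free bits. This contradicts Eq.~\eqref{eq:std}.

We conclude that $N<Cs^2(\log_2N)^2=O(m^2\log^2(m+2)\log^4N)$. This forces $\log N=O(\log(m+2))$, and the bound on $\nu$ follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:simplex} and~\ref{thm:general}]
If $h(\psi)=0$, then $\hst(\psi)=0$. Otherwise, Lemma~\ref{lem:stabupper} and Proposition~\ref{prop:nu} give the first claim of Theorem~\ref{thm:general}. The claim for graph states is Lemma~\ref{lem:stabupper} with $\nu=0$.

For $\psi_k$ we have $\nu=n-k$ and $1\le h(\psi_k)\le n$. Proposition~\ref{prop:nu} therefore gives $h(\psi_k)=\Omega(\sqrt n/\log^3n)$. The other claims of Theorem~\ref{thm:simplex} were proved in Lemma~\ref{lem:stablower} and Section~\ref{sec:upper}.
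\end{proof}

\section{Conclusions and Discussions}

The smallest exact RBM for a stabilizer state need not be built from stabilizer neurons. The largest possible gap between the two counts is quadratic, up to lower-order factors. For graph states the gap is at most a constant factor, so a polynomial saving requires Z-type stabilizers.

The results also separate RBM size from entanglement. The state $\psi_k$ is a sum of $2^k$ basis states, so its entanglement across any cut is at most $k$ bits. After a Hadamard gate on every qubit, it is described by $k$ parity neurons. In the computational basis it needs $2^{k/2-o(k)}$ neurons, whatever the weights.

Several questions remain open.
\begin{enumerate}
\item The two bounds on $h(\psi_k)$ differ by a factor $2^{O(\sqrt{\log n})}$, which comes mainly from Behrend's construction. We do not know whether $\sqrt n$ times a power of $\log n$ is attainable.
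\item Our explicit savings occur for large codes. It would be useful to find the smallest stabilizer state with $h<\hst$, and to treat Reed--Muller codes of higher order.
\item The lower bound uses the exact zeros of the individual neurons. It does not apply to RBMs that only approximate the state, and the corresponding problem at a fixed fidelity is open.
\end{enumerate}

\end{document}
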